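# The mean squared prediction error after selection among misspecified time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Misspecification-Resistant Information Criterion (MRIC) of Hsu, Ing and Tong, and its vectorial version (VMRIC) due to Díaz Rubio, Giannerini and Goracci, are called efficient because they find a best model with probability tending to one. This property does not determine the accuracy of the forecast that is finally issued. We derive the mean squared prediction error matrix of that forecast. The result covers finite families of possibly misspecified multivariate regressions, any horizon, and a class of criteria that includes AIC, BIC, MRIC and VMRIC. When distinct predictors fit equally well, or nearly so, selection adds an explicit term of either sign. It can be of order $n^{-1/2}$, whereas the MRIC optimizes a term of order $n^{-1}$. As a consequence, AIC and BIC can forecast better than both the MRIC and the best candidate model. Moreover, the usual condition on the MRIC penalty does not ensure the risk of the best model: the exact threshold is an explicit multiple of $\sqrt{n\log n}$. Finally, we give two criteria whose forecasts are efficient to order $n^{-1}$. The second is efficient uniformly over near ties, provided that relative forecasting performance is persistent.

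## 1 Introduction

A forecaster who selects a model is judged by the forecast that it produces. Suppose that there are finitely many candidates, all possibly misspecified. Hsu, Ing and Tong (2019) showed that the mean squared prediction error (MSPE) of each *fixed* candidate is $\mathrm{MI}+n^{-1}\mathrm{VI}+o(n^{-1})$, where MI is a misspecification index and VI a variability index. With probability tending to one, their MRIC minimizes VI among the models that minimize MI. AIC and BIC lack this property when non-nested models have the same MI, a difficulty that goes back to Findley (1991) and Sin and White (1996). Díaz Rubio, Giannerini and Goracci (2022) extended the theory to a vector response with a single regressor.

These results concern the selected index. They leave open the MSPE of the selected forecast, and hence efficiency in the mean square sense, which is what motivates the criteria. The same-realization MSPE after selection is known for autoregressions of growing order (Ing and Wei, 2005; Ing, 2007), where misspecification vanishes in the limit. The oracle inequalities of Jirak and Köstenberger (2024) allow general weak dependence, but they concern the prediction of an independent copy of the series. The regret bound of Ballarin, Grigoryeva and Li (2025, Theorem 3.1) for following the best past forecaster assumes that one forecaster is strictly best.

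In this article we obtain the MSPE after selection in the presence of ties and near ties, the situation for which the MRIC was designed. The mechanism is the following. With probability of order $n^{-1/2}$, the comparison of two tied models is decided by the last few observations. Under misspecification, those observations are informative about which model will do better next. We compute this effect with enough relative accuracy to cover the case where a wrong selection is a moderate deviation. This gives the risk of AIC and BIC, the critical penalty of the MRIC, and a criterion that is uniformly efficient to order $n^{-1}$. With independent losses, by contrast, choosing a model on past data costs order $n^{-1/2}$ in the worst case (see Juditsky, Rigollet and Tsybakov, 2008).

The idea that predictable loss differentials can be exploited is not new. It appears in Giacomini and White (2006), Aiolfi and Timmermann (2006) and Zhu and Timmermann (2021), and Stock and Watson (2004) give extra weight to recent errors. Our correction term is also a time-reversed relative of the term through which the initial law enters Edgeworth expansions for Markov chains (Nagaev, 1961; see also Fernando and Pène, 2020). To our knowledge, the risk expansion for information criteria and the two thresholds derived from it are new.

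Section 2 fixes the notation. Section 3.1 gives the decomposition of the MSPE matrix after selection, Section 3.2 the critical penalty, and Section 3.3 the two efficient criteria. Section 4 works out an example. Section 5 contains the proofs, and Appendix A two technical lemmas.

## 2 Notation and preliminaries

Let $z_t=(x_t,y_t)$ be strictly stationary, with $x_t\in\mathbb R^m$ and $y_t\in\mathbb R^w$. The vector $x_t$ may contain lagged responses. We observe $z_1,\dots,z_n$, fix a horizon $h\ge1$ and put $N=n-h$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_q$ for the $L^q$ norm, and $\phi$ for the standard normal density. Positive constants $c,C$ may change from line to line.

Candidate $\ell\in\{1,\dots,K\}$ uses a subvector $x_t(\ell)$ of $x_t$:
$$y_{t+h}=B(\ell)x_t(\ell)+\varepsilon_t(\ell),\qquad E[\varepsilon_t(\ell)x_t(\ell)^\top]=0 .$$
Let $R(\ell)=E[x_t(\ell)x_t(\ell)^\top]$ and $\hat R(\ell)=N^{-1}\sum_{t=1}^N x_t(\ell)x_t(\ell)^\top$. Least squares on $t=1,\dots,N$ gives $\hat B(\ell)$, the residuals $\hat\varepsilon_t(\ell)$ and the forecast $\hat y_{n+h}(\ell)=\hat B(\ell)x_n(\ell)$. For a possibly random index $\hat\ell$, define
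$$\mathrm{MSPE}(\hat\ell)=E\big[\{y_{n+h}-\hat y_{n+h}(\hat\ell)\}\{y_{n+h}-\hat y_{n+h}(\hat\ell)\}^\top\big].$$
The expectation includes the randomness of $\hat\ell$. For a fixed index,
$$\mathrm{MSPE}(\ell)=\mathrm{MI}(\ell)+n^{-1}\mathrm{VI}(\ell)+o(n^{-1}),\tag{1}$$
where, omitting $\ell$,
$$\mathrm{MI}=E[\varepsilon_0\varepsilon_0^\top],\qquad \mathrm{VI}=C_0+\sum_{s=1}^{h-1}(C_s+C_s^\top),\qquad C_s=E[(x_0^\top R^{-1}x_s)\,\varepsilon_0\varepsilon_s^\top].$$
Equation (1) is due to Hsu et al. (2019) for $w=1$ and to Díaz Rubio et al. (2022) for one regressor. Proposition 1 includes a proof under our assumptions. We denote the method-of-moments estimators by $\widehat{\mathrm{MI}}$ and $\widehat{\mathrm{VI}}$.

### 2.1 A class of information criteria

Put $l_n=\lceil\log^2n\rceil$. Let $\omega_t=1$ for $t\le N-l_n$ and $\omega_t=\lambda$ for $t>N-l_n$, where $\lambda=\lambda_n$ is nonrandom and $|\lambda|\le\log n$. We study a minimizer $\hat\ell$ of
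$$\mathrm{IC}(\ell)=\Phi\big(\widehat{\mathrm{MI}}_\lambda(\ell)\big)+\frac{\alpha_n}{n}\hat v(\ell),\qquad \widehat{\mathrm{MI}}_\lambda(\ell)=\frac{\sum_{t=1}^N\omega_t\hat\varepsilon_t(\ell)\hat\varepsilon_t(\ell)^\top}{\sum_{t=1}^N\omega_t},\tag{2}$$
where $\Phi$ is a real function on symmetric matrices. Equal or undefined values of IC may be handled in any way.

The usual criteria all have $\lambda=1$.

- AIC and BIC take $\Phi=\log\det$ and $\hat v$ equal to the number of parameters, with $\alpha_n=2$ and $\alpha_n=\log n$ respectively.
- The MRIC takes $w=1$, $\Phi$ the identity and $\hat v=\widehat{\mathrm{VI}}$.
- The VMRIC takes $\Phi=\|\cdot\|$ and $\hat v=\|\widehat{\mathrm{VI}}\|$.

The last two allow any penalty such that
$$\alpha_n/\sqrt n\to\infty,\qquad \alpha_n/n\to0 .\tag{3}$$

## 3 The MSPE matrix after selection

### 3.1 Asymptotic decomposition

**Assumptions.**

**(B1)** $z_t=H(\xi_t,\xi_{t-1},\dots)$ for an i.i.d. sequence $\{\xi_t\}$. All moments of $z_t$ are finite, and $\|z_0-E[z_0\mid\xi_0,\dots,\xi_{-k}]\|_2\le Ce^{-ck}$.

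**(B2)** For each $\ell$, $\|R(\ell)^{-1}\|\le C$, and $E\|\hat R(\ell)^{-1}\|^q=O(1)$ for every $q>0$.

**(B3)** The following three conditions hold.

1. There are a centred vector $Z_t$ of polynomials in $z_t,\dots,z_{t+2h}$, and functions $\psi_\ell$ that are Lipschitz near $0$, such that $|\hat v(\ell)-\psi_\ell(N^{-1}\sum_{t=1}^NZ_t)|\le n^{-0.9}$ with probability $1-O(n^{-A})$ for every $A$. Put $v(\ell)=\psi_\ell(0)$.
2. There is a set $M$ of *contenders* such that $\Phi(\mathrm{MI}(k))\ge\min_\ell\Phi(\mathrm{MI}(\ell))+c$ for $k\notin M$. The function $\Phi$ is Lipschitz near each $\mathrm{MI}(\ell)$. If $\ell\in M$, it has bounded derivatives up to order three there.
3. Call two contenders *equivalent* if $\varepsilon_t(\ell)=\varepsilon_t(k)$ almost surely. Distinct equivalent contenders satisfy $|v(\ell)-v(k)|\ge c$.

Let $J_1,\dots,J_p$ be the equivalence classes of contenders. Write $\varepsilon_{t,j}$ and $\mathrm{MI}_j$ for the error and the index common to $J_j$. Define the linearized losses and their differentials by
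$$L_{t,j}=\operatorname{tr}\{\nabla\Phi(\mathrm{MI}_j)(\varepsilon_{t,j}\varepsilon_{t,j}^\top-\mathrm{MI}_j)\},\qquad d_t=(L_{t,j}-L_{t,1})_{j=2}^p .$$
Let $d_t^*$ be $d_t$ with $\xi_0$ replaced by an independent copy. Put $\mathcal D=\sum_{t\in\mathbb Z}(d_t-d_t^*)$ and $\Sigma=\sum_{t\in\mathbb Z}E[d_0d_t^\top]$.

**(B4)** $p\ge2$, $\Sigma\ge cI$, and $1-E\cos(\theta^\top\mathcal D)\ge c\min(1,\|\theta\|^2)$ for all $\theta$.

Unless the process is called *fixed*, its law may change with $n$, as long as the constants in (B1)–(B4) do not. These include the moment bounds, the radii of the neighbourhoods, and bounds on $v$ and on the coefficients of $Z_t$. Near ties are therefore covered, and the remainders are uniform over such classes of processes.

**Remark 1.** Condition (B2) is the negative moment condition (C5) of Díaz Rubio et al. (2022), whereas (B1) is stronger than their moment and dependence conditions. Part 1 of (B3) holds for all four criteria above: apart from finitely many end terms, $\widehat{\mathrm{VI}}$ is a rational function of sample moments. The smoothness in part 2 holds for $\log\det$ if the matrices MI are nonsingular. It holds for the spectral norm if the largest eigenvalue of each $\mathrm{MI}_j$ is simple. The last part of (B4) is a Cramér condition in the spirit of Götze and Hipp (1983). For linear processes whose innovations have a density, it follows from $\Sigma>0$ (Lemma 2).

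Let $G_1=0$ and $(G_2,\dots,G_p)\sim N(0,\Sigma)$, and put $\sigma_{ij}^2=\operatorname{Var}(G_i-G_j)$. For $b\in\mathbb R^p$ and $i\ne j$, define
$$\pi_j(b)=P(b_j+G_j<b_k+G_k\text{ for all }k\ne j),$$
$$f_{ij}(b)=\frac1{\sigma_{ij}}\phi\Big(\frac{b_i-b_j}{\sigma_{ij}}\Big)P\big(b_j+G_j<b_k+G_k\text{ for all }k\ne i,j\ \big|\ b_i+G_i=b_j+G_j\big).$$
Thus $f_{ij}=f_{ji}$ is the density of a tie for first place between $i$ and $j$. Differentiating, and using the invariance of $\pi_j$ under a common shift, gives
$$\partial\pi_j/\partial b_i=f_{ij}\quad(i\neq j),\qquad \partial\pi_j/\partial b_j=-\textstyle\sum_{i\ne j}f_{ij}.\tag{4}$$

From now on $b$ is the vector given by
$$b(\ell)=\sqrt N\{\Phi(\mathrm{MI}(\ell))+\alpha_nv(\ell)/n\},\qquad b_j=\min_{\ell\in J_j}b(\ell).$$
The classes are labelled so that $b_1$ is smallest. Relabelling affects only the constants in (B4). Put
$$\zeta_n=\min_{j\ge2}\frac{b_j-b_1}{\sigma_{1j}},\qquad\rho_n=e^{-\zeta_n^2/2}.$$
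Finally, define the *persistence matrices*
$$\Gamma_{ij}=\sum_{s\ge h}\operatorname{Cov}\big(\varepsilon_{s,i}\varepsilon_{s,i}^\top-\varepsilon_{s,j}\varepsilon_{s,j}^\top,\ L_{0,i}-L_{0,j}\big).$$

**Theorem 1.** *Assume (B1)–(B4) and $1\le\alpha_n\le n^{0.51}$. Then*
$$\mathrm{MSPE}(\hat\ell)=\sum_{\ell=1}^KP(\hat\ell=\ell)\,\mathrm{MSPE}(\ell)-\frac{\lambda}{\sqrt n}\sum_{i<j}f_{ij}(b)\,\Gamma_{ij}+o(n^{-1/2}).\tag{5}$$
*If $\alpha_n\ge n^{0.1}$, or if every class is a singleton, the remainder is $o(n^{-1/2}\rho_n+n^{-1})$.*

The first term is the risk that we would obtain if the selection were independent of the data. The second term has no counterpart in the prediction of an independent copy of the series.

We say that there is an *exact tie* if the process is fixed and all contenders have the same matrix $\mathrm{MI}^*$. For a fixed process with $w=1$, this only means that $M$ is taken to be the set of best-fitting models.

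**Corollary 1.** *Assume (B1)–(B4) and an exact tie. Let $\lambda=1$ and $1\le\alpha_n=o(\sqrt n)$, as for AIC and BIC. Then*
$$\mathrm{MSPE}(\hat\ell)=\mathrm{MI}^*-n^{-1/2}\sum_{i<j}f_{ij}(0)\Gamma_{ij}+o(n^{-1/2}).$$
*For $p=2$ the sum equals $\Gamma_{12}/(\sigma_{12}\sqrt{2\pi})$.*

This follows from (1) and (5), since $b_j-b_1\to0$. All the $f_{ij}(0)$ are positive. Hence, for $w=1$ and positive $\Gamma_{ij}$, AIC and BIC improve on *every* candidate by at least order $n^{-1/2}$.

### 3.2 The critical penalty

Consider an exact tie, and suppose that $v$ has a unique minimizer $\ell^*$ in $M$, so that $\ell^*\in J_1$. Put
$$\delta_j=\frac{\min_{\ell\in J_j}v(\ell)-v(\ell^*)}{\sigma_{1j}},\qquad\delta=\min_{j\ge2}\delta_j,\qquad\Lambda=\sum_{j\ge2:\ \delta_j=\delta}\frac{\Gamma_{1j}}{\sigma_{1j}} .$$

**Theorem 2.** *In this setting assume (B1)–(B4), $\lambda=1$ and (3). Then*
$$\mathrm{MSPE}(\hat\ell)=\mathrm{MSPE}(\ell^*)-\frac{\Lambda+o(1)}{\sqrt{2\pi n}}\exp\Big(-\frac{\delta^2\alpha_n^2}{2n}\Big)+o(n^{-1}).\tag{6}$$
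*If $\Lambda\ne0$, then $\mathrm{MSPE}(\hat\ell)=\mathrm{MSPE}(\ell^*)+o(n^{-1})$ if and only if*
$$\delta^2\alpha_n^2/n-\log n\to+\infty .$$

Every penalty in (3) gives $P(\hat\ell=\ell^*)\to1$. When $\Lambda\ne0$, the risk of $\ell^*$ is nevertheless reproduced only above the threshold $\delta^{-1}\sqrt{n\log n}$.

### 3.3 Asymptotic efficiency in mean square

**Definition 1.** A selection rule $\hat\ell$ is *efficient in mean square* for $\Phi$ if
$$\Phi(\mathrm{MSPE}(\hat\ell))\le\min_\ell\Phi(\mathrm{MSPE}(\ell))+o(n^{-1}).$$

One way to achieve this is to remove the effect of the last observations. Compute $\widehat{\mathrm{MI}}{}^-$ and $\widehat{\mathrm{VI}}{}^-$ from $z_1,\dots,z_{n-l_n}$. Put $a_n=\alpha_n/n$ and
$$\mathrm{IC}^-(\ell)=\Phi\big(\widehat{\mathrm{MI}}{}^-(\ell)+a_n\widehat{\mathrm{VI}}{}^-(\ell)\big),\qquad\eta_n=\{a_n(a_n^2+n^{-1/2})\}^{1/2}.$$
Let $\tilde\ell$ be the smallest index with $\mathrm{IC}^-(\ell)\le\min_k\mathrm{IC}^-(k)+\eta_n$. The selected model is then fitted to all $n$ observations.

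**Theorem 3.** *Let $\Phi$ be the trace or the spectral norm. For every fixed process satisfying (B1) and (B2), and every penalty satisfying (3), the rule $\tilde\ell$ is efficient in mean square.*

**Remark 2.** No uniqueness, simple eigenvalue or Cramér condition is needed here. The rule uses the norm of a sum where the VMRIC uses a sum of norms. This matters because, if MI has a simple top eigenvalue with unit eigenvector $u$, the coefficient of $n^{-1}$ in $\|\mathrm{MSPE}\|$ is $u^\top\mathrm{VI}\,u$. In general this differs from $\|\mathrm{VI}\|$.

Theorem 3 is pointwise. Any penalty satisfying (3) overrides differences in MI of order $\alpha_n/n\gg n^{-1/2}$, and is therefore costly near a tie. A uniform result comes from the opposite choices: a small penalty and *more* weight on the last observations.

**Theorem 4.** *In (2) take $\Phi=\operatorname{tr}$, $\hat v=\operatorname{tr}\widehat{\mathrm{VI}}$ and $n^{0.1}\le\alpha_n=o(\sqrt n)$. Assume (B1)–(B4), where the process may depend on $n$. Put $\gamma_{ij}=\operatorname{tr}\Gamma_{ij}$ and*
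$$\mathcal R_n=\operatorname{tr}\mathrm{MSPE}(\hat\ell)-\min_\ell\operatorname{tr}\mathrm{MSPE}(\ell).$$

*(i) If $\lambda\gamma_{ij}\ge\sigma_{ij}^2+c$ for all $i<j$, then, for some $c'>0$,*
$$\mathcal R_n\le-c'n^{-1/2}\rho_n+o(n^{-1}).$$
*In particular, the choice $\lambda=\log n$ is uniformly efficient in mean square over processes with $\min_{i<j}\gamma_{ij}\ge c$.*

*(ii) The threshold is sharp. Let $p=2$, and suppose that $\sigma_{12}$, $\lambda\gamma_{12}$ and $\zeta_n$ have finite limits $\sigma$, $\bar\gamma$ and $\zeta$. Then*
$$\sqrt n\,\mathcal R_n\to\sigma\zeta\int_\zeta^\infty\phi(u)\,du-\bar\gamma\,\phi(\zeta)/\sigma .$$
*If $\bar\gamma<\sigma^2$, this limit is positive for all sufficiently large $\zeta$.*

**Remark 3.** Here $\gamma_{ij}$ is the sum of the autocovariances, at lags $s\ge h$, of $\|\varepsilon_{t,i}\|^2-\|\varepsilon_{t,j}\|^2$. The uniformity extends over all differences between the values $\operatorname{tr}\mathrm{MI}_j$. It does not extend to nested models separated by a small nonzero coefficient, for which $\Sigma$ degenerates. In that case Yang (2005) showed that consistency and minimax-rate optimality are incompatible.

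## 4 Example: two misspecified models with the same fit

Let $a\in\mathbb R^w$ be a unit vector, let $h=2$, and consider
$$y_{t+1}=a(\beta_1x_{t,1}+\beta_2x_{t,2}+\tau u_t)+e_{t+1},\qquad x_{t,i}=r_ix_{t-1,i}+\upsilon_{t,i}.$$
The processes $x_{t,1}$, $x_{t,2}$, $u_t$ and $e_t$ are independent, centred and Gaussian. The first three have unit variance, and the $e_t$ are i.i.d. $N(0,I)$. The omitted variable $u_t$ is an MA(2) process with autocorrelations $0$ and $-1/2$ at lags 1 and 2. Take $r_1=\sqrt{1/2}$, $r_2=\sqrt{4/5}$ and $\beta_i=1/r_i$. Model $i$ regresses $y_{t+2}$ on $x_{t,i}$ alone, so we are in the setting of the VMRIC.

Both models have $B=a$, and
$$\varepsilon_t(i)=a(x_{t,3-i}+\beta_1\upsilon_{t+1,1}+\beta_2\upsilon_{t+1,2}+\tau u_{t+1})+e_{t+2}.$$
The Gaussian fourth-moment formula gives
$$\mathrm{MI}(i)=\mathrm{MI}^*=I+(9/4+\tau^2)aa^\top,\qquad\mathrm{VI}(i)=\mathrm{MI}^*+2r_1r_2\beta_{3-i}^2\,aa^\top .$$
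Hence $\mathrm{VI}(2)-\mathrm{VI}(1)=\sqrt{0.9}\,aa^\top$, and Model 1 is the better candidate.

For the trace and the spectral norm,
$$L_{t,1}-L_{t,2}=x_{t,2}^2-x_{t,1}^2+2(x_{t,2}-x_{t,1})(\beta_1\upsilon_{t+1,1}+\beta_2\upsilon_{t+1,2}+\tau u_{t+1}+a^\top e_{t+2}).$$
For $\log\det$ it is a positive multiple of this, which leaves $\Gamma_{12}/\sigma_{12}$ unchanged. Its variance is $22+8\tau^2$. Its autocovariance at lag $s\ge1$ is
$$2\sum_{i=1}^2r_i^{2s-2}(2-r_i^2)-2.6\,\tau^2\,\mathbf 1\{s=2\}.$$
The component of $e_t$ orthogonal to $a$ is centred and independent of the other variables. Therefore
$$\sigma_{12}^2=58+2.8\tau^2,\qquad\Gamma_{12}=(12.6-2.6\tau^2)aa^\top,$$
and $\delta^2=0.9/\sigma_{12}^2$ for the VMRIC. Condition (B2) holds because $N\hat R(i)$ dominates a constant multiple of a $\chi^2_N$ variable. Condition (B4) follows from Lemma 2.

**The case $\tau=0$.** AIC and BIC select the worse model with limiting probability $1/2$. Yet their MSPE is
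$$\mathrm{MI}^*-\frac{12.6}{\sqrt{116\pi n}}\,aa^\top+o(n^{-1/2}),\qquad \frac{12.6}{\sqrt{116\pi}}\approx0.66 .$$
Model 1, and the VMRIC with any penalty in (3), only reach $\mathrm{MI}^*+o(n^{-1/2})$. So the ranking of the criteria by forecast accuracy reverses their ranking by frequency of correct selection. Also, since $5\times12.6>58$, Theorem 4(i) applies with $\lambda=5$ along every sequence of parameter values converging to the present ones.

**The case $\tau=3$.** Now $\Gamma_{12}=-10.8\,aa^\top$. The penalty $\alpha_n=\sqrt{n\log n}$ satisfies (3), so the VMRIC finds Model 1 with probability tending to one. By (6), its excess MSPE over Model 1 has exact order $n^{-(1+\delta^2)/2}\approx n^{-0.505}$. Always using the *worse* model would cost only order $n^{-1}$.

## 5 Proofs

A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. By the Cauchy–Schwarz inequality, such complements contribute negligibly to all the expectations below.

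Let $\mathcal F_t=\sigma(\xi_s:s\le t)$, and let $X_t$ be a centred polynomial in $z_t,\dots,z_{t+2h}$. By (B1), interpolation and Hölder's inequality, $\|X_t-E[X_t\mid\xi_{t-k},\dots,\xi_{t+2h}]\|_q\le Ce^{-ck}$ for each $q$, with constants depending on $q$. Consequently covariances decay geometrically, and
$$\|E[X_t\mid\mathcal F_{t-k}]\|_q\le Ce^{-ck},\qquad\Big\|\sum_{t=1}^kX_t\Big\|_q\le C\sqrt k .\tag{7}$$
For the second bound, apply Burkholder's inequality to $E[X_t\mid\mathcal F_{t-s}]-E[X_t\mid\mathcal F_{t-s-1}]$ and sum over $s$, as in Wu (2005). By Markov's inequality, a variable whose $L^q$ norms are all bounded by powers of $\log n$ is at most $n^\epsilon$ w.o.p., for every $\epsilon>0$.

### 5.1 Proof of Theorem 1

We use five propositions. Put
$$D(\ell)=\{y_{n+h}-\hat y_{n+h}(\ell)\}\{y_{n+h}-\hat y_{n+h}(\ell)\}^\top-\varepsilon_n(\ell)\varepsilon_n(\ell)^\top .$$

**Proposition 1.** *Under (B1) and (B2), equation (1) holds and $\|D(\ell)\|_q=O(n^{-1/2})$ for every $q$. If $A\in\mathcal F_{n-l_n}$, then $\operatorname{Cov}(\mathbf 1_A,\varepsilon_n(\ell)\varepsilon_n(\ell)^\top)$ is negligible and*
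$$\|\operatorname{Cov}(\mathbf 1_A,D(\ell))\|\le Cn^{-1}\min\{P(A),P(A^c)\}^{1/3}.\tag{8}$$

*Proof.* Omit $\ell$. Let $U=N^{-1}\sum_{t=1}^N\varepsilon_tx_t^\top$ and $\Delta=\hat B-B=U\hat R^{-1}$. Then
$$D=\Delta x_nx_n^\top\Delta^\top-\Delta x_n\varepsilon_n^\top-\varepsilon_nx_n^\top\Delta^\top .$$
By (7) and (B2), in every $L^q$ we have $\Delta=O(n^{-1/2})$ and
$$\Delta=UR^{-1}+\Delta_2,\qquad\Delta_2=-UR^{-1}(\hat R-R)R^{-1}+O(n^{-3/2})=O(n^{-1}).$$
This bounds $\|D\|_q$.

By Hölder's inequality, the quadratic term of $D$ and the cross terms involving $\Delta_2$ contribute at most $Cn^{-1}P(A)^{1/3}$ to $E[\mathbf 1_AD]$. Up to sign and transposition, what remains is
$$N^{-1}\sum_{t=1}^NE[\mathbf 1_A\,\varepsilon_tx_t^\top R^{-1}x_n\varepsilon_n^\top].$$
Condition the $t$-th summand on $\mathcal F_{\max(t+h,\,n-l_n)}$. By (7), its norm is at most $CP(A)^{1/3}e^{-c\min(N-t,\,l_n)}$. Hence $\|E[\mathbf 1_AD]\|\le Cn^{-1}P(A)^{1/3}$. Applying this to $A$, to $A^c$ and to the whole space gives (8). The claim about $\varepsilon_n\varepsilon_n^\top$ is immediate from (7).

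To compute $ED$, insert the expansion of $\Delta$. In the terms of order $n^{-1}$, delete the last $l_n$ summands of $U$ and of $\hat R-R$, at a cost of $O(l_nn^{-3/2})$. By (7), in those terms we may then replace $x_nx_n^\top$ by $R$ and $x_n\varepsilon_n^\top$ by $0$. Thus
$$N\,ED=N\,E[UR^{-1}U^\top]-\sum_{s=h}^{n-1}(C_s+C_s^\top)+o(1).$$
The first term is $C_0+\sum_{s\ge1}(C_s+C_s^\top)+o(1)$, which proves (1). ∎

Enlarge $Z_t$ so that it contains the entries of $\varepsilon_t(\ell)\varepsilon_t(\ell)^\top-\mathrm{MI}(\ell)$ and of $\varepsilon_t(\ell)x_t(\ell)^\top$, for every $\ell$. By modifying it away from $0$, we may take each $\psi_\ell$ to be globally Lipschitz. Put
$$T=(T',T'')=N^{-1/2}\sum_{t=1}^N(\omega_td_t,\ Z_t).$$
We write points of the same space as $g=(g',g'')$, with $g'=(g_2,\dots,g_p)$ and the convention $g_1=0$. Let $\mathcal B=\{\|g\|\le n^{0.01}\}$.

**Proposition 2.** *W.o.p., $\hat\ell\in M$ and, for all $j$ and $\ell\in J_j$,*
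$$N\,\mathrm{IC}(\ell)=\sum_{t=1}^N\omega_tL_{t,1}+Y_\ell(T)+O(n^{-1/3}),\qquad Y_\ell(g)=\sqrt N\{b(\ell)+g_j\}+r_\ell(g'').$$
*Here*
$$r_\ell(g'')=Q_\ell(g'')+\frac{N\alpha_n}{n}\{\psi_\ell(g''/\sqrt N)-\psi_\ell(0)\},$$
*and $Q_\ell$ is a quadratic form with bounded coefficients. On $\mathcal B$, the function $r_\ell$ is bounded by $Cn^{0.02}$ and has Lipschitz constant at most $Cn^{0.01}$.*

*Proof.* Omit $\ell$, and put $F=N^{-1/2}\sum_t(\varepsilon_t\varepsilon_t^\top-\mathrm{MI})$ and $V=N^{-1/2}\sum_t\varepsilon_tx_t^\top$. Both are parts of $T''$. The normal equations give $N(\widehat{\mathrm{MI}}-\mathrm{MI})=\sqrt NF-V\hat R^{-1}V^\top$. Also,
$$\widehat{\mathrm{MI}}_\lambda-\widehat{\mathrm{MI}}=\frac{\lambda-1}{\sum_t\omega_t}\sum_{N-l_n<t\le N}(\hat\varepsilon_t\hat\varepsilon_t^\top-\widehat{\mathrm{MI}}).$$
Therefore, w.o.p.,
$$N(\widehat{\mathrm{MI}}_\lambda-\mathrm{MI})=\sum_t\omega_t(\varepsilon_t\varepsilon_t^\top-\mathrm{MI})-VR^{-1}V^\top+O(n^{-0.4})=\sqrt NF+O(n^{0.01}).$$
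In particular $\mathrm{IC}=\Phi(\mathrm{MI})+o(1)$, which excludes the non-contenders. Taylor's formula and (B3) give the representation, with
$$Q=\tfrac12\nabla^2\Phi(\mathrm{MI})[F,F]-\operatorname{tr}\{\nabla\Phi(\mathrm{MI})VR^{-1}V^\top\}.$$
The bounds on $r_\ell$ follow from $\alpha_n\le n^{0.51}$. ∎

Put $\bar Y_j=\min_{\ell\in J_j}Y_\ell$. Then $\bar Y_j(g)-\sqrt N(b_j+g_j)$ is a function of $g''$ that obeys the same two bounds as $r_\ell$. Let $\mathcal H(u)$ be the set of points of $\mathcal B$ at which the two smallest of $\bar Y_1,\dots,\bar Y_p$ differ by at most $u$.

Let $\Omega$ be the long-run covariance matrix of $(d_t,Z_t)$. It may be singular, so we smooth. Take a standard Gaussian vector $(\nu',\nu'')$, independent of the process, and define
$$\tilde T=T+(n^{-0.55}\nu',\,n^{-0.05}\nu''),\qquad\Omega_n=\Omega+\operatorname{diag}(0,n^{-0.1}I),\qquad G=(G',G'')\sim N(0,\Omega_n).$$
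Then $G'\sim N(0,\Sigma)$, in agreement with Section 3.1. We can write $G''=\Xi G'+G^\perp$, where $\Xi$ is bounded, $G^\perp$ is independent of $G'$, and $\operatorname{Cov}(G^\perp)\ge n^{-0.1}I$. In particular, $\|\Omega_n^{-1}\|\le Cn^{0.1}$.

Let $W$ be an entry of $\varepsilon_{n,j}\varepsilon_{n,j}^\top-\mathrm{MI}_j$, and put $\kappa=\sqrt N\operatorname{Cov}(W,T)$, so that $\|\kappa\|\le C\log n$. Lemma 1 in the Appendix shows that, uniformly over Borel sets $A$,
$$\big|P(\tilde T\in A)-P(G\in A)\big|+\Big|\sqrt N\,E[W\mathbf 1_A(\tilde T)]-E[\kappa^\top\Omega_n^{-1}G\,\mathbf 1_A(G)]\Big|\le Cn^{-0.05}P(G\in A)+Cn^{-3}.\tag{9}$$

**Proposition 3.** *For $0<u\le n^{0.1}$,*
$$P(G\in\mathcal H(u))+P(\tilde T\in\mathcal H(u))\le Cu\,n^{-1/2}(\log n)^p\rho_n+Cn^{-3}.$$

*Proof.* By (9) it suffices to treat $G$, and we may restrict to $\|G\|\le\log n$. At each point of $\mathcal H(u)$ there are indices $j\ne1$ and $i\ne j$ such that $|\bar Y_j-\bar Y_i|\le u$ and $\bar Y_j\le\bar Y_1+u$. Fix such a pair.

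The second inequality gives $g_j\le-(b_j-b_1)+Cn^{-0.4}$. This forces $\zeta_n\le C\log n$, and
$$g'^\top\Sigma^{-1}g'\ge g_j^2/\sigma_{1j}^2\ge\zeta_n^2-C .$$
So the density of $G'$ is at most $C\rho_n$ at such a point.

Now fix $G^\perp$ and all coordinates of $G'$ except $G_j$. On the resulting segment of the ball, $\bar Y_j-\bar Y_i$ increases in $G_j$ at a rate of at least $\sqrt N-Cn^{0.01}\ge\sqrt N/2$. The first inequality therefore confines $G_j$ to an interval of length at most $4u/\sqrt N$. Integrating over the other coordinates proves the bound. ∎

**Proposition 4.** *For each $j$, with the convention $\kappa_1=0$,*
$$P(\hat\ell\in J_j)=\pi_j(b)+O(n^{-0.01}\rho_n+n^{-2}),\tag{10}$$
$$\sqrt N\,E[W\mathbf 1\{\hat\ell\in J_j\}]=\sum_{i\ne j}f_{ij}(b)(\kappa_i-\kappa_j)+O(n^{-0.01}\rho_n+n^{-2}).\tag{11}$$

*Proof.* Define
$$A_j=\{g:\bar Y_j(g)<\bar Y_i(g)\text{ for all }i\ne j\},\qquad A_j^0=\{g:b_j+g_j<b_i+g_i\text{ for all }i\ne j\}.$$
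W.o.p., $T$ and $\tilde T$ lie in $\mathcal B$, $|W|\le n^{0.01}$, and $|\bar Y_i(T)-\bar Y_i(\tilde T)|\le Cn^{-0.03}$ for all $i$. By Proposition 2, outside a negligible event the indicators of $\{\hat\ell\in J_j\}$ and $\{\tilde T\in A_j\}$ can differ only if $\tilde T\in\mathcal H(Cn^{-0.03})$. By Proposition 3, exchanging them changes the left side of (10) or (11) by $O(n^{-0.02}(\log n)^p\rho_n+n^{-2})$.

Within $\mathcal B$, the sets $A_j$ and $A_j^0$ differ only on $\mathcal H(Cn^{0.02})$, which has Gaussian probability $O(n^{-0.47}\rho_n+n^{-3})$. For $j\ne1$ we have $\pi_j(b)\le P(G_j<b_1-b_j)\le\rho_n$. Hence the sets $A_j$ for $j\neq 1$, and the set $A_1^c$, have Gaussian probability $O(\rho_n+n^{-3})$.

Apply (9) to these sets. For $j=1$, pass to the complement using $EW=0$ and $EG=0$. Since $|\kappa^\top\Omega_n^{-1}G|\le n^{0.06}$ w.o.p., we may then replace $A_j$ by $A_j^0$ in the Gaussian expectations, within the stated errors. This proves (10). Finally, by (4),
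$$E[\kappa^\top\Omega_n^{-1}G\,\mathbf 1\{G\in A_j^0\}]=\frac{d}{ds}P(G+s\kappa\in A_j^0)\Big|_{s=0}=\sum_{i\ne j}f_{ij}(b)(\kappa_i-\kappa_j),$$
which proves (11). ∎

**Proposition 5.** *For each $\ell$, $\operatorname{Cov}(\mathbf 1\{\hat\ell=\ell\},D(\ell))=o(n^{-1/2})$. It is $o(n^{-1/2}\rho_n+n^{-1})$ if $\alpha_n\ge n^{0.1}$ or if all classes are singletons.*

*Proof.* Let $T^-$ be $T$ with the sum stopped at $n-l_n-2h$, and let $\ell^-$ minimize $Y_\ell(T^-)$ over $M$. Then $\ell^-$ is $\mathcal F_{n-l_n}$-measurable, and $\|T-T^-\|\le n^{-0.49}$ w.o.p. By Proposition 2, outside a negligible event $\hat\ell\ne\ell^-$ requires one of the following:

- (a) $\tilde T\in\mathcal H(Cn^{0.01})$;
- (b) $|Y_\ell(T)-Y_k(T)|\le Cn^{-1/3}$ for two distinct equivalent contenders $\ell,k$.

Event (a) has probability $O(n^{-0.48}\rho_n+n^{-3})$. For (b), note that
$$\{Y_\ell(T)-Y_k(T)\}/\alpha_n=v(\ell)-v(k)+(Q_\ell-Q_k)(T'')/\alpha_n+o_p(1).$$
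By (9) and compactness, every subsequence has a further subsequence along which this converges in law to $c_0+Q(X)$. Here $c_0\ne0$, $Q$ is a quadratic form and $X$ is a centred Gaussian vector. The support of $X$ is a linear space, and the polynomial $c_0+Q$ is nonzero at its origin. So the limit has no atom at zero, and (b) has probability $o(1)$. The first claim now follows from the Cauchy–Schwarz inequality and from (8) applied to $\{\ell^-=\ell\}$.

Under either extra condition, (b) cannot occur when $T\in\mathcal B$ and $n$ is large. Indeed, either there is no such pair, or $\sqrt N|b(\ell)-b(k)|\ge c\alpha_n\gg n^{0.02}$. As $\|D(\ell)\|\le n^{-0.49}$ w.o.p., replacing $\hat\ell$ by $\ell^-$ then costs $O(n^{-0.97}\rho_n+n^{-3})$.

By (8), the covariance for $\ell^-$ is $O(n^{-1})$. This suffices along subsequences on which $\rho_n$ is bounded away from zero. If $\rho_n\to0$, then by (10) both $\hat\ell$ and $\ell^-$ equal the minimizer of $v$ in $J_1$ with probability tending to one. In that case (8) gives $o(n^{-1})$. ∎

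*Proof of Theorem 1.* The difference $\mathrm{MSPE}(\hat\ell)-\sum_\ell P(\hat\ell=\ell)\mathrm{MSPE}(\ell)$ equals
$$\sum_\ell\operatorname{Cov}\big(\mathbf 1\{\hat\ell=\ell\},\varepsilon_n(\ell)\varepsilon_n(\ell)^\top\big)+\sum_\ell\operatorname{Cov}\big(\mathbf 1\{\hat\ell=\ell\},D(\ell)\big).$$
Proposition 5 bounds the second sum. In the first sum the non-contenders are negligible, and we apply (11) entrywise to each class. The matrix of the numbers $\kappa_i-\kappa_j$ is
$$\sum_{t=1}^N\omega_t\operatorname{Cov}(\varepsilon_{n,j}\varepsilon_{n,j}^\top,L_{t,i}-L_{t,j})=\lambda\sum_{s\ge h}\operatorname{Cov}(\varepsilon_{s,j}\varepsilon_{s,j}^\top,L_{0,i}-L_{0,j})+\text{negligible},$$
because $\omega_t=\lambda$ at all lags $n-t<h+l_n$. The ordered pairs $(i,j)$ and $(j,i)$ together contribute $-N^{-1/2}\lambda f_{ij}(b)\Gamma_{ij}$. Replacing $N^{-1/2}$ by $n^{-1/2}$ costs $o(n^{-1})$. ∎

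### 5.2 Proof of Theorem 2

By passing to subsequences, we may assume that either $\alpha_n>n^{0.51}$ for all $n$ or $\alpha_n\le n^{0.51}$ for all $n$.

In the first case, w.o.p.,
$$\mathrm{IC}(\ell)=\Phi(\mathrm{MI}(\ell))+(\alpha_n/n)\{v(\ell)+o(1)\}+O(n^{-0.495}).$$
So $\hat\ell=\ell^*$ w.o.p. The exponential in (6) is also negligible, and (6) holds.

In the second case Theorem 1 applies with the finer remainder. We have $\zeta_n=\delta\alpha_n\sqrt N/n\to\infty$ and $\rho_n\sim\exp\{-\delta^2\alpha_n^2/(2n)\}$. Since $P(\hat\ell=\ell^*)\to1$ and $\hat\ell\in M$ w.o.p., equation (1) shows that the first term of (5) is $\mathrm{MSPE}(\ell^*)+o(n^{-1})$.

It remains to evaluate the $f_{ij}(b)$. For $j\ge2$ put $V_j=-G_j/\sigma_{1j}$ and $\zeta_{n,j}=(b_j-b_1)/\sigma_{1j}\ge\zeta_n$. The $V_j$ are standard normal, with correlations $\varrho_{ij}\in(-1,1)$, and
$$f_{1j}(b)=\sigma_{1j}^{-1}\phi(\zeta_{n,j})\,P(V_k<\zeta_{n,k}\text{ for all }k\ne1,j\mid V_j=\zeta_{n,j}).\tag{12}$$
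If $\delta_j>\delta$, this is $o(\rho_n)$. If $\delta_j=\delta$, the conditional mean of $V_k$ is $\varrho_{jk}\zeta_n$, and $\zeta_{n,k}-\varrho_{jk}\zeta_n\to\infty$. Hence $f_{1j}(b)\sim\rho_n/(\sigma_{1j}\sqrt{2\pi})$.

For distinct $i,j\ge2$, the number $f_{ij}(b)$ is at most a constant times the integral of the density of $(V_i,V_j)$ along the part of a line lying in $[\zeta_n,\infty)^2$. On this quadrant the quadratic form in the density is at least $2\zeta_n^2/(1+\varrho_{ij})$. Since $2/(1+\varrho_{ij})>1$, it follows that $f_{ij}(b)=o(\rho_n)$. This proves (6).

If $\Lambda\ne0$, the middle term of (6) is $o(n^{-1})$ exactly when $\sqrt n\exp\{-\delta^2\alpha_n^2/(2n)\}\to0$. This is the stated condition. ∎

### 5.3 Proof of Theorem 3

Both choices of $\Phi$ are convex and Lipschitz. For each $\ell$ there is a number $c_\ell$ such that
$$\Phi(\mathrm{MI}(\ell)+u\,\mathrm{VI}(\ell))=\Phi(\mathrm{MI}(\ell))+c_\ell u+O(u^2),\qquad u\downarrow0 .$$
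This is clear for the trace. For the spectral norm, the eigenvalues of a symmetric pencil can be labelled so as to be analytic in $u$ (Kato, 1966, Chapter II, §6). The norm is then the maximum of finitely many analytic functions, and the expansion follows.

Let $M_1$ be the set of minimizers of $\Phi(\mathrm{MI}(\ell))$. Let $\ell^\circ$ be the smallest index that minimizes $c_\ell$ over $M_1$. By (1), $\Phi(\mathrm{MSPE}(\ell^\circ))=\min_\ell\Phi(\mathrm{MSPE}(\ell))+o(n^{-1})$.

By (7), the estimators $\widehat{\mathrm{MI}}{}^-$ and $\widehat{\mathrm{VI}}{}^-$ have errors that are $O_p(n^{-1/2})$, and at most $n^{-0.49}$ w.o.p. Therefore $\tilde\ell\in M_1$ w.o.p., and
$$\mathrm{IC}^-(\ell)=\Phi(\mathrm{MI}(\ell))+a_nc_\ell+O_p(a_n^2+n^{-1/2}).$$
Condition (3) gives $a_n^2+n^{-1/2}\ll\eta_n\ll a_n$, so $P(\tilde\ell=\ell^\circ)\to1$.

Since $\tilde\ell$ is $\mathcal F_{n-l_n}$-measurable, Proposition 1 yields
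$$\mathrm{MSPE}(\tilde\ell)=\sum_\ell P(\tilde\ell=\ell)\,\mathrm{MSPE}(\ell)+o(n^{-1}).$$
The values $\Phi(\mathrm{MSPE}(\ell))$, $\ell\in M_1$, differ by $O(n^{-1})$. Convexity now gives $\Phi(\mathrm{MSPE}(\tilde\ell))\le\Phi(\mathrm{MSPE}(\ell^\circ))+o(n^{-1})$. ∎

### 5.4 Proof of Theorem 4

Write $\mu(\ell)=\operatorname{tr}\mathrm{MSPE}(\ell)$, and let $\ell_1$ minimize $v$ in $J_1$. By (1) and $\alpha_n=o(\sqrt n)$,
$$\sqrt n\{\mu(\ell)-\mu(\ell_1)\}=b_j-b_1+o(1),\qquad\ell\in J_j .\tag{13}$$
By (1), no member of $J_1$ improves on $\ell_1$ by more than $o(n^{-1})$. By (13), for large $n$ a member of another class can improve on it only if $\zeta_n\le1$, and then only by $o(n^{-1/2})$. Thus
$$\mu(\ell_1)=\min_\ell\mu(\ell)+o(n^{-1/2}\rho_n+n^{-1}).$$

By Proposition 2, the other members of $J_1$ and the non-contenders are selected with negligible probability. If $b_j-b_1>n^{0.005}$, both $P(\hat\ell\in J_j)$ and $\pi_j(b)$ are negligible. For the remaining classes we use (10) and (13), together with $\pi_j(b)\le\rho_n$ for $j\ne1$. Theorem 1 then gives
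$$\sqrt n\,\mathcal R_n=\sum_j\pi_j(b)(b_j-b_1)-\lambda\sum_{i<j}f_{ij}(b)\gamma_{ij}+o(\rho_n+n^{-1/2}).\tag{14}$$
For $p=2$ this is the limit in (ii). Its sign for large $\zeta$ follows from $\zeta\int_\zeta^\infty\phi\sim\phi(\zeta)$.

For (i), let $\hat\jmath$ minimize $b_j+G_j$. Since $G_1=0$, we have $b_{\hat\jmath}-b_1\le-G_{\hat\jmath}$. Gaussian integration by parts and (4) give
$$E[G_j\mathbf 1\{\hat\jmath=j\}]=\sum_{i\ne j}f_{ij}(b)\{\operatorname{Cov}(G_i,G_j)-\operatorname{Var}(G_j)\}.$$
Summing over $j$, we obtain
$$\sum_j\pi_j(b)(b_j-b_1)\le-E\,G_{\hat\jmath}=\sum_{i<j}f_{ij}(b)\,\sigma_{ij}^2 .$$
So the main terms of (14) add up to at most $-c\sum_{i<j}f_{ij}(b)$.

Finally, use (12) with an index $j$ for which $\zeta_{n,j}=\zeta_n$. Each conditional mean satisfies $\varrho_{jk}\zeta_n\le\zeta_{n,k}$, so the conditional probability is at least a centred Gaussian orthant probability. This is bounded below, because $\Sigma$ ranges over a compact set of positive definite matrices. Hence $f_{1j}(b)\ge c\rho_n$, and (i) follows. ∎

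## Appendix A Technical lemmas

The first proof combines the conditioning argument of Götze and Hipp (1983) with a version of the differential equation method of Tikhomirov (1980).

**Lemma 1.** *Under the assumptions of Theorem 1, inequality (9) holds.*

*Proof.* Write $l=l_n$, $\chi(\theta)=Ee^{i\theta^\top T}$ and $\chi_W(\theta)=E[We^{i\theta^\top T}]$. The corresponding transforms for $\tilde T$ are obtained by multiplying by
$$\exp\{-n^{-1.1}\|\theta'\|^2/2-n^{-0.1}\|\theta''\|^2/2\}.\tag{15}$$
The integral of (15) over $\{\|\theta'\|>n\}\cup\{\|\theta''\|>n^{1/15}\}$ is negligible. We therefore consider only $\|\theta'\|\le n$ and $\|\theta''\|\le n^{1/15}$.

*Step 1: localization.* Replace $(d_t,Z_t)$ by its conditional expectation given $\xi_{t-l},\dots,\xi_{t+l}$, truncate it at $n^{0.005}$, and recentre it. Do the same for $W$, with $t=n$. These changes are negligible in every $L^q$. They therefore change $\chi$, $\chi_W$, $\kappa$, $\operatorname{Cov}(T)$ and $\mathcal D$ negligibly.

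In Steps 2 and 3 we may thus assume that $T=N^{-1/2}\sum_tX_t$, where the $X_t$ and $W$ are centred and bounded by $n^{0.01}$. Each of them depends only on the innovations within distance $l$ of its time index.

*Step 2: the range $\|\theta'\|>n^{1/12}$.* Mark the multiples of $5l$ in $[5l,N-5l]$, and condition on all unmarked innovations. This fixes $W$. The terms of $T$ that involve different marked innovations are conditionally independent, and they all have $\omega_t=1$.

The modulus of the conditional characteristic function of $T$ is therefore a product of factors $\varphi_t$, one for each marked index $t$. The factor $\varphi_t$ depends only on the innovations within distance $2l$ of $t$, so the factors are independent. Symmetrization gives
$$E\varphi_t^2=E\cos\{N^{-1/2}(\theta'^\top\mathcal D+\theta''^\top\mathcal D_Z)\}+\text{negligible},$$
where $\mathcal D_Z=\sum_t(Z_t-Z_t^*)$ is bounded in $L^2$. We have $1-\cos u\le2\{1-\cos(u+v)\}+v^2$ for all real $u,v$. Together with (B4), this yields
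$$1-E\varphi_t^2\ge c\min(1,\|\theta'\|^2/N)-C\|\theta''\|^2/N-\text{negligible}\ge cn^{-5/6}.$$
There are at least $cn/l$ marked indices. Hence $|\chi|+|\chi_W|\le Cn^{0.01}\exp(-cn^{1/6}/l)$, which is negligible.

*Step 3: the range $\|\theta'\|\le n^{1/12}$.* Let $V_0$ be $W$ or a coordinate of some $X_t$, and let $t_0$ be its time index. For $k\ge1$ define
$$S_k=N^{-1/2}\sum_{1\le t\le N,\ |t-t_0|\le2kl}X_t,\qquad V_k=(V_{k-1}-EV_{k-1})(1-e^{-i\theta^\top S_k}).$$
The variable $V_{k-1}$ depends only on the innovations within distance $(2k-1)l$ of $t_0$, so it is independent of $T-S_k$. It follows that
$$E[V_{k-1}e^{i\theta^\top T}]=(EV_{k-1})\chi(\theta)+E[V_ke^{i\theta^\top T}].$$
For fixed $k$ we have $\|S_k\|\le Cn^{-0.48}$, and so $|V_k|\le Cn^{0.01-0.39k}$. Moreover, $V_k$ vanishes to order $k$ at $\theta=0$.

Iterate the identity a fixed number of times and expand the exponentials by Taylor's formula. For any given $A$ this yields
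$$E[V_0e^{i\theta^\top T}]=\{i\theta^\top\operatorname{Cov}(V_0,T)+P_{V_0}(\theta)\}\chi(\theta)+O(n^{-A}).\tag{16}$$
Here $P_{V_0}$ is a polynomial of bounded degree. It has only terms of degree $r\ge2$, with coefficients $O(n^{0.01-0.48r})$.

Apply (16) to each term of $\nabla\chi=iN^{-1/2}\sum_tE[X_te^{i\theta^\top T}]$. For $0\le s\le1$ we obtain
$$\frac{d}{ds}\chi(s\theta)=\chi(s\theta)\,\frac{d}{ds}\Big\{-\frac{s^2}2\theta^\top\operatorname{Cov}(T)\theta+P(s\theta)\Big\}+O(n^{1-A}).$$
The polynomial $P$ has only terms of degree $r\ge3$, with coefficients $O(n^{0.51-0.48(r-1)})=O(n^{-r/7})$. In particular $P(s\theta)=o(1)$ in the present range. The integrating factor from any $s$ to $1$ is therefore bounded, and
$$\chi(\theta)=\exp\{-\theta^\top\operatorname{Cov}(T)\theta/2+P(\theta)\}+O(n^{1-A}).$$

Geometric decay of the covariances gives $\operatorname{Cov}(T)=\Omega+O(n^{-0.9})$. Multiply by (15), factor out $e^{-\theta^\top\Omega_n\theta/2}$, and expand the remaining exponential, whose exponent is $O(n^{-0.1})$. Then use (16) with $V_0=W$. As $A$ is arbitrary, we obtain
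$$Ee^{i\theta^\top\tilde T}=e^{-\theta^\top\Omega_n\theta/2}\{1+P_0(\theta)\}+O(n^{-A}),$$
$$\sqrt N\,E[We^{i\theta^\top\tilde T}]=e^{-\theta^\top\Omega_n\theta/2}\{i\kappa^\top\theta+P_1(\theta)\}+O(n^{-A}).$$
The polynomials $P_0$ and $P_1$ have bounded degree. They have only terms of degree $r\ge2$, with coefficients $O(n^{-r/11})$. For $P_1$ this uses $n^{0.51-0.48r}\le n^{-r/7}$ for $r\ge2$, and $n^{-(r-1)/7}\log n=O(n^{-r/11})$ for $r\ge3$.

*Step 4: inversion.* Since $\Omega_n\ge cn^{-0.1}I$, the two Gaussian expressions above have negligible integrals outside the range of Step 3. Let $\phi_n$ be the density of $G$, and take $A$ large. By Fourier inversion, the law of $\tilde T$ and the signed measure $\sqrt NE[W\mathbf 1\{\tilde T\in\cdot\}]$ have densities
$$\phi_n+P_0(i\nabla)\phi_n+O(n^{-9}),\qquad(\kappa^\top\Omega_n^{-1}g)\,\phi_n+P_1(i\nabla)\phi_n+O(n^{-9}),$$
uniformly in $g$.

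A derivative of $\phi_n$ of order $r$ is at most $Cn^{r/20}(1+g^\top\Omega_n^{-1}g)^{r/2}\phi_n(g)$ in modulus. On the ellipsoid $\mathcal E=\{g^\top\Omega_n^{-1}g\le\log^2n\}$, both correction terms are therefore at most $Cn^{-0.05}\phi_n$. The volume of $\mathcal E$ is bounded by a power of $\log n$, so (9) holds for subsets of $\mathcal E$.

Finally, the derivatives of $\phi_n$ integrate to zero, and both they and $\phi_n$ have negligible absolute integrals outside $\mathcal E$. Integrating the first density over $\mathcal E$ thus gives $P(\tilde T\notin\mathcal E)=O(n^{-8})$. The Cauchy–Schwarz inequality gives $\sqrt NE[|W|\mathbf 1\{\tilde T\notin\mathcal E\}]=O(n^{-3})$, which completes the proof. ∎

**Lemma 2.** *Let $z_t=\sum_{k\ge0}A_k\xi_{t-k}$ with $\|A_k\|\le Ce^{-ck}$, where the i.i.d. vectors $\xi_t$ have a Lebesgue density and all moments. If $p\ge2$ and $\Sigma>0$, then (B4) holds. It holds with a common constant, for large $n$, if the $A_k$ and the coefficients of $d_t$ depend on $n$ and converge to those of such a process, under a common geometric bound.*

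*Proof.* Given $\{\xi_t:t\ne0\}$, we have $\mathcal D=\mathcal P(\xi_0)-\mathcal P(\xi_0^*)$ for a vector $\mathcal P$ of polynomials of degree at most two. Thus
$$E\cos(\theta^\top\mathcal D)=E\big|E[e^{i\theta^\top\mathcal P(\xi_0)}\mid\xi_t,\ t\ne0]\big|^2 .$$
Also, $E[\mathcal D\mid\mathcal F_0]=\sum_t\{E[d_t\mid\mathcal F_0]-E[d_t\mid\mathcal F_{-1}]\}$. By stationarity and the orthogonality of martingale differences, this vector has covariance matrix $\Sigma$. Hence, for every unit vector $u$, the polynomial $u^\top\mathcal P$ is nonconstant with positive probability.

Let $\|\theta_k\|\to\infty$ with $\theta_k/\|\theta_k\|\to u$. When $u^\top\mathcal P$ is nonconstant, its gradient vanishes only on a closed null set. Approximate the density of $\xi_0$ in $L^1$ by smooth functions with compact support off that set, and integrate by parts. This shows that the inner conditional expectation tends to zero. By the reverse Fatou lemma, $\limsup_kE\cos(\theta_k^\top\mathcal D)<1$.

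Compactness of the unit sphere now gives $1-E\cos(\theta^\top\mathcal D)\ge c$ for $\|\theta\|\ge C$. Repeated use of $1-\cos2s\le4(1-\cos s)$ gives the bound in (B4) for smaller $\theta$.

For a convergent sequence of processes, the coefficients of $\mathcal P$ converge in probability, and hence almost surely along subsequences. The same argument, applied along any $n_k\to\infty$, gives a common constant. ∎

## References

Aiolfi, M. and Timmermann, A. (2006). Persistence in forecasting performance and conditional combination strategies. *J. Econometrics* 135, 31–53.

Ballarin, G., Grigoryeva, L. and Li, Y. C. (2025). From many models, one: macroeconomic forecasting with reservoir ensembles. arXiv:2512.13642.

Díaz Rubio, G. A., Giannerini, S. and Goracci, G. (2022). A multivariate extension of the Misspecification-Resistant Information Criterion. arXiv:2202.09225.

Fernando, K. and Pène, F. (2020). Expansions in the local and the central limit theorems for dynamical systems. arXiv:2008.08726.

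Findley, D. F. (1991). Counterexamples to parsimony and BIC. *Ann. Inst. Statist. Math.* 43, 505–514.

Giacomini, R. and White, H. (2006). Tests of conditional predictive ability. *Econometrica* 74, 1545–1578.

Götze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. *Z. Wahrsch. Verw. Gebiete* 64, 211–239.

Hsu, H.-L., Ing, C.-K. and Tong, H. (2019). On model selection from a finite family of possibly misspecified time series models. *Ann. Statist.* 47, 1061–1087.

Ing, C.-K. (2007). Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. *Ann. Statist.* 35, 1238–1277.

Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* 33, 2423–2474.

Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

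Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.* 36, 2183–2206.

Kato, T. (1966). *Perturbation Theory for Linear Operators.* Springer.

Nagaev, S. V. (1961). More exact statement of limit theorems for homogeneous Markov chains. *Theory Probab. Appl.* 6, 62–81.

Sin, C.-Y. and White, H. (1996). Information criteria for selecting possibly misspecified parametric models. *J. Econometrics* 71, 207–225.

Stock, J. H. and Watson, M. W. (2004). Combination forecasts of output growth in a seven-country data set. *J. Forecasting* 23, 405–430.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25, 790–809.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* 92, 937–950.

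Zhu, Y. and Timmermann, A. (2021). Conditional rotation between forecasting models. CEPR Discussion Paper DP15917.
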